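# Optimal Parameter Counts for Neural Network Powers and Polynomials on the Whole Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rafi, Padgett and Nakarmi build their neural network polynomials from a ReLU network that approximates $x^2$ on all of $\mathbb R$ with error $\varepsilon\max\{1,|x|^q\}$. That network has on the order of $\frac{q}{q-2}\log\frac1\varepsilon$ parameters, and their bound for $x^n$ has a further factor $4^n$. We show that the least number of parameters needed to approximate $x^n$ with this error, for $q>n\ge2$, is
$$\Theta\Big(\log\frac1\varepsilon+\log\frac q{q-n}\Big),$$
with absolute constants. We also determine the optimal count for every bound on the depth and for every bound on the weights. For $n=2$, the earlier order turns out to be the optimal one for weights of bounded size. Finally, we show that $O(\log\frac1\varepsilon)$ parameters suffice exactly when the growth allowed in the error exceeds $|x|^n$ by at least a power of $\log|x|$.

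**Contents.** 1 Introduction and Motivation · 2 Building up towards Optimal Power Networks · 3 Future Work · A Proofs

## 1 Introduction and Motivation

A calculus of neural networks needs building blocks that remain accurate on unbounded inputs, since the output of one block is the input of the next. A ReLU network grows at most linearly, so it can approximate a polynomial on the whole line only if the error is allowed to grow. Grohs et al. (2023) and Rafi et al. (2024) allow the error $\varepsilon\max\{1,|x|^q\}$ with $q>2$. Their squaring network $\mathsf{Sqr}^{q,\varepsilon}$ has at most
$$\max\Big\{\frac{40q}{q-2}\log_2\frac1\varepsilon+\frac{80}{q-2}-28,\ 52\Big\}\tag{1.1}$$
parameters. The factor $q/(q-2)$ passes into the bounds of Rafi et al. for products, powers and polynomials, and so into those for their exponential, sine and cosine networks.

This factor arises because the network must follow $x^2$ out to a radius $R$ of about $\varepsilon^{-1/(q-2)}$. Rescaling the construction of Yarotsky (2017) to $[-R,R]$ costs on the order of $\log R$ layers. The same cost appears in the bounds of Elbrächter et al. (2021) and Cheridito et al. (2022, Lemma 14). To our knowledge, the order of (1.1) has not been improved.

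Our approach reduces $\log R$ to $\log\log R$. We interpolate $x^n$ on a geometric mesh and let each layer insert the geometric mean of every two adjacent nodes. Once the nodes are sorted into three colours, six neurons perform this step exactly. No approximate multiplication is used. The meshes are given in Definition 2.3, the networks in Lemma 2.5 and Definition 2.7, and the main result in Theorem 2.11.

The contributions of this paper are the following.

1. We find the optimal parameter count for $x^n$ on $\mathbb R$, up to absolute constants, jointly in $n$, $q$ and $\varepsilon$.
2. We find the optimal width and parameter count at every depth.
3. We find the optimal parameter count under every bound on the weights.
4. We characterize the growth of the error that is compatible with $O(\log\frac1\varepsilon)$ parameters.
5. We extend the first three results to the product $xy$, and the optimal count at every depth to each fixed polynomial in several variables.

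Several ideas come from earlier work. Counting affine pieces is the usual source of lower bounds (Telgarsky, 2016; Yarotsky, 2017; Safran and Shamir, 2017), and Lai et al. (2026) give recent width and depth bounds on bounded domains. Exact refinement at constant width is due to Yarotsky (2017) for $x^2$ on uniform meshes and to Daubechies et al. (2023) for refinable functions. The closest construction is that of Bolorkhuu and Gantumur (2026), who record the position within a cell as a point on a polygonal loop. Our three colours form such a loop, scaled by the values of the function. The exchange between weight size and depth appears in Elbrächter et al. (2021). Cheridito et al. (2022) save parameters by inserting narrow layers and by running summands consecutively, as we do below.

Section 2 contains the definitions and statements. All proofs are in the Appendix.

## 2 Building up towards Optimal Power Networks

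Throughout, $n\ge2$ is an integer, $q>n$ is real, and $0<\varepsilon\le2^{-8}$. We put
$$L=\ln\frac1\varepsilon,\qquad \kappa=\frac q{q-n},\qquad N=\frac{\kappa}{\sqrt\varepsilon},\qquad \xi(t)=e^{t/n}.$$
Thus $\kappa-1=n/(q-n)$, $N>16$, $L\le2\ln N$ and $\xi(t)^n=e^t$. We write $X\asymp Y$ when $X/Y$ lies between two positive absolute constants.

### 2.1 Basic Definitions

**Definition 2.1 (Networks).** Let $\sigma(x)=\max\{x,0\}$, applied componentwise. A network $\nu$ of depth $D$ with layer widths $(l_0,\dots,l_D)$ consists of affine maps $A_i:\mathbb R^{l_{i-1}}\to\mathbb R^{l_i}$. It computes
$$\nu(x)=(A_D\circ\sigma\circ A_{D-1}\circ\dots\circ\sigma\circ A_1)(x).$$
It has $D-1$ hidden layers, and its parameter count is
$$\mathsf P(\nu)=\sum_{i=1}^D l_i(l_{i-1}+1).$$
As in Rafi et al. (2024), entries equal to zero are counted.

**Definition 2.2 (Optimal counts).** A network $\nu$ is *$(q,\varepsilon)$-accurate* for $p:\mathbb R^d\to\mathbb R$ if
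$$|p(x)-\nu(x)|\le\varepsilon\max\{1,\|x\|_\infty^q\}\qquad\text{for all }x\in\mathbb R^d.$$
Let $\mathrm{Opt}(p)$ be the least parameter count of such a network. Let $\mathrm{Opt}_D(p)$ be the least count at depth at most $D$. Let $\mathrm{Opt}^B(p)$ be the least count when all weights and biases lie in $[-B,B]$.

The condition $q>n$ is necessary for $p(x)=x^n$, because $\nu(x)/x^n\to0$ as $x\to\infty$.

### 2.2 Coloured Meshes

**Definition 2.3 (Coloured meshes).** A mesh consists of real numbers $\tau_0<\dots<\tau_J$ and *branching numbers* $s_1,\dots,s_J\in\{2,4,8,\dots\}$. The interval $[\tau_{j-1},\tau_j]$ is its $j$-th *block*. For $m\ge1$, the set $\mathcal T_m$ consists of the nodes
$$t=\tau_{j-1}+i\,(\tau_j-\tau_{j-1})\,s_j^{-m},\qquad 1\le j\le J,\quad 0\le i\le s_j^m.$$
The *colour* of this node is
$$c(t)=2j-2+[-i\,s_j^m]_3,$$
where $[\,\cdot\,]_3\in\{0,1,2\}$ is the residue modulo 3. A *cell* of $\mathcal T_m$ is an interval between consecutive nodes. Its *type* is the pair $(v,w)$ of colours of its left and right endpoints.

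Since $s_j^2\equiv1\pmod 3$, the colour of a node does not depend on $m$. For the same reason, $\tau_j$ receives the colour $2j$ from each block containing it.

**Definition 2.4 (Colour components).** For $t\in\mathcal T_m$, let $\lambda_t^m:\mathbb R\to[0,1]$ equal 1 at $\xi(t)$ and 0 at the other points of $\xi(\mathcal T_m)$. We take it to be continuous, affine between consecutive points, and constant on each of the two outer half-lines. Put
$$U_v^m=\sum_{t\in\mathcal T_m,\ c(t)=v}e^t\lambda^m_t,\qquad I_m=\sum_vU^m_v .$$
Then $I_m$ is the piecewise linear interpolant of $x^n$ at $\xi(\mathcal T_m)$, extended by constants.

### 2.3 The $\mathsf{Geo}_k$ Networks

**Lemma 2.5.** *Fix a mesh, let $S=s_1+\dots+s_J$, and let $k\ge1$. Then:*

1. *There is a network $\mathsf{Geo}_k$ with $k$ hidden layers that computes $I_k$ exactly on $\mathbb R$.*
2. *Its first hidden layer has width $S+1$, and the others have width at most $3S$.*
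3. *The function $I_k$ is also computed by a network of depth $2k$ whose hidden layers alternate between these widths and width 11.*

*Proof.* See Appendix A.1. ∎

**Remark 2.6.** For $J=1$ and $s_1=2$, a layer acts as follows. Let $h$ be the current cell length, and put
$$\rho=e^{-h+h/(2n)},\qquad \eta=e^{h/2}\big(1+e^{-h/(2n)}\big).$$
For each cell type $(v,w)$, compute $G=\min\{U_v,\rho U_w\}$. Subtract $G$ from $U_v$, subtract $G/\rho$ from $U_w$, and add $\eta G$ to the component of the third colour.

For example, let $n=2$, and let the points $1,4,16$ have colours $0,1,2$. Then $\rho=1/8$ and $\eta=6$. The refined points $1,2,4,8,16$ have colours $0,2,1,0,2$. At $x=8$, the step takes $(U_0,U_1,U_2)=(0,\frac{32}3,\frac{256}3)$ to $(64,0,0)$.

### 2.4 The $\mathsf{Pow}^{q,\varepsilon}_n$ and $\mathsf{Pow}^{q,\varepsilon}_{n,k}$ Networks

**Definition 2.7 (Power networks).** Given a mesh with $\tau_0=-L$ and a level $k$, put $\Phi=I_k-\varepsilon$. The associated *power network* runs two copies of $\mathsf{Geo}_k$ side by side to compute
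$$\Phi(x)+(-1)^n\Phi(-x).$$
We use two meshes, both covering $[-L,(\kappa-1)L]$.

1. The network $\mathsf{Pow}_n^{q,\varepsilon}$ uses a single block, the branching number 2, and the level $k_0=\lceil\log_2(NL)\rceil$.
2. The network $\mathsf{Pow}_{n,k}^{q,\varepsilon}$ uses a prescribed level $k\ge1$. With $\omega_j=\min\{jk,L\}$, its blocks are
$$[-\omega_{j+1},-\omega_j]\quad\text{and}\quad[(\kappa-1)\omega_j,(\kappa-1)\omega_{j+1}]$$
for the integers $0\le j<L/k$. The branching number of both blocks with index $j$ is the least power of two that is at least $\beta_j=2N^{1/k}e^{-j/2}$.

In the second case $\beta_j\ge2$, because $N\ge e^{L/2}\ge e^{jk/2}$.

**Lemma 2.8.** *These networks have the following properties.*

1. *Both are $(q,\varepsilon)$-accurate for $x^n$.*
2. *The network $\mathsf{Pow}_n^{q,\varepsilon}$ has $k_0$ hidden layers of width at most 12, and at most $156k_0$ parameters. For even $n$, the same function is computed with at most $42k_0-40$ parameters.*
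3. *The network $\mathsf{Pow}_{n,k}^{q,\varepsilon}$ has $k$ hidden layers of width at most $124N^{1/k}$. The same function is computed at depth $2k$ with at most $CkN^{1/k}$ parameters, where $C$ is absolute.*

*Proof.* See Appendix A.2. ∎

**Remark 2.9.** For $n=2$, $q=2.001$ and $\varepsilon=2^{-10}$, the bound (1.1) is 880,372, while Item 2 gives 758.

For the network $\mathsf{Pwr}_n$ of Rafi et al., the parameter bound grows like $4^n$, and the error bound is at least $\varepsilon\max\{1,|x|^{2^n}\}$. With $q=2n$, Item 2 gives an error bound at least as good, using at most $156\lceil\log_2(2L/\sqrt\varepsilon)\rceil$ parameters. This count does not depend on $n$.

### 2.5 Lower Bounds and Optimality

For a network with one input and one output, let $M(\nu)$ be the number of maximal intervals on which it is affine.

**Lemma 2.10.** *Let $\nu$ have layer widths $(1,l_1,\dots,l_{D-1},1)$. Then:*

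1. *$M(\nu)\le\prod_{i=1}^{D-1}(l_i+1)$.*
2. *If $D\ge2$ and $k=\lfloor D/2\rfloor$, then $\mathsf P(\nu)\ge kM(\nu)^{1/k}\ge\ln M(\nu)$.*
3. *If $\nu$ is $(q,\varepsilon)$-accurate for $x^n$, then $M(\nu)\ge N/16$.*

*Proof.* See Appendix A.3. ∎

**Theorem 2.11 (Optimal power networks).** *Let $n\ge2$, $q>n$ and $0<\varepsilon\le2^{-8}$, and recall that $N=\frac{q}{(q-n)\sqrt\varepsilon}$. Then:*

1. *With no restriction on the network,*
$$\mathrm{Opt}(x^n)\asymp\ln\frac1\varepsilon+\ln\frac q{q-n}.$$
2. *For every $k\ge1$, the least width at which $k$ hidden layers can be $(q,\varepsilon)$-accurate for $x^n$ lies between $N^{1/k}/32$ and $124N^{1/k}$.*
3. *For every $D\ge2$, with the minimum taken over integers,*
$$\mathrm{Opt}_D(x^n)\asymp\min_{1\le k\le D/2}kN^{1/k}.$$
4. *For every $B\ge2$,*
$$\mathrm{Opt}^B(x^n)\asymp\ln\frac1\varepsilon+\ln\frac q{q-n}+\frac1{\ln B}\Big(\frac q{q-n}\ln\frac1\varepsilon+\ln n\Big).$$

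*Proof.* See Appendix A.4. ∎

For $n=2$ and fixed $B$, Item 4 gives $\frac q{q-2}\ln\frac1\varepsilon$, which is the order of (1.1). Any improvement of that order therefore requires large weights. The network $\mathsf{Sqr}^{q,\varepsilon}$ already contains the large factor $(2/\varepsilon)^{2/(q-2)}$, but uses it only to rescale the output.

The next result determines how far the growth $|x|^q$ can be lowered while keeping the count logarithmic in $1/\varepsilon$.

**Theorem 2.12 (The threshold for logarithmic size).** *Fix $n\ge2$ and a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$. The following are equivalent.*

1. *There is $C>0$ such that, for every $\varepsilon\in(0,2^{-8}]$, some network $\nu$ with $\mathsf P(\nu)\le C\ln\frac1\varepsilon$ satisfies*
$$|x^n-\nu(x)|\le\varepsilon\max\{1,|x|^n\}\,\psi(|x|)\qquad\text{for all }x\in\mathbb R.$$
2. *There are $c,\gamma>0$ such that $\psi(R)\ge c(\ln R)^\gamma$ for all $R\ge1$.*

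*Proof.* See Appendix A.5. ∎

### 2.6 Neural Network Products and Polynomials

**Theorem 2.13.**

1. *All four items of Theorem 2.11 hold for the product $xy$ on $\mathbb R^2$, with $n=2$ and different absolute constants.*
2. *Let $p$ be a polynomial of degree $n\ge2$ on $\mathbb R^d$. There are $c_p,C_p,\varepsilon_p>0$ such that, for all $q>n$, $\varepsilon\le\varepsilon_p$ and $D\ge2$,*
$$c_p\min_{1\le k\le D/2}kN^{1/k}\le\mathrm{Opt}_D(p)\le C_p\min_{1\le k\le D/2}kN^{1/k}.$$
*In particular, $\mathrm{Opt}(p)$ has order $\ln\frac1\varepsilon+\ln\frac q{q-n}$, with constants depending only on $p$.*
3. *If $p(x)=\sum_{j=0}^nc_jx^j$ and $\sum_j|c_j|\le1$, then*
$$\mathrm{Opt}(p)\le C\Big(n\ln\frac1\varepsilon+\ln\frac q{q-n}\Big),$$
*where $C$ is absolute.*

*Proof.* See Appendix A.6. ∎

After division by $e$, Item 3 applies to the Taylor polynomials underlying the networks $\mathsf{Xpn}$ and $\mathsf{Csn}$ of Rafi et al.

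## 3 Future Work

Two questions are left open here.

1. Theorem 2.11 restricts depth and weight size separately. It does not give the optimal count under both restrictions at once, or the leading constants.
2. Item 3 of Theorem 2.13 is only an upper bound. We do not determine how the count $\mathsf P$, with zero entries included, must grow with the degree of a general polynomial.

## A Proofs

### A.1 The $\mathsf{Geo}_k$ Networks

*Proof of Lemma 2.5.* Fix $m\ge1$ and write $U_v=U_v^m$. Call two colours *neighbours* if they occur at the ends of a cell of $\mathcal T_m$.

**Step 1: cell types.** A cell of type $(v,w)$ in block $j$ satisfies $w-v\equiv-s_j^m\not\equiv0\pmod3$. Two different blocks share at most one colour. Hence the unordered pair $\{v,w\}$ determines the block, the type, and the index of the left endpoint modulo 3. This has three consequences.

- Each block has at most three types, and each colour has at most four neighbours.
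- Cells of the same type have the same length. The nodes of $\mathcal T_{m+1}$ in them have the same sequence of colours.
- At any $x$, at most two components $U_v(x)$ are nonzero. If $(v,w)$ is a type and $U_v(x),U_w(x)>0$, then $x$ lies in the image under $\xi$ of a cell of that type.

**Step 2: encoding the components.** For each colour $v\in\{0,\dots,2J\}$, let $\mu(v)=(1,v,\dots,v^{10})$. Put
$$z_m=\sum_vU^m_v\,\mu(v).$$
This vector is nonnegative, and its first coordinate is $I_m$. We claim that, for any neighbours $v,w$ and any $\rho\ge0$, there is a linear functional $\ell$ with
$$\sigma(\ell(z_m))=\sigma(U_v-\rho U_w)\quad\text{on }\mathbb R.\tag{A.1}$$

We use the classical argument for the neighbourliness of the moment curve. Let $E$ consist of $v$ and its neighbours, so that $|E|\le5$. Choose a polynomial $\pi$ of degree at most 4 with $\pi(v)=1$, $\pi(w)=-\rho$, and $\pi=0$ on the rest of $E$. For large $K$, the polynomial
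$$\pi(X)-K\prod_{u\in E}(X-u)^2$$
agrees with $\pi$ on $E$ and is negative at every other colour. Its degree is at most 10, so its coefficients define a functional $\ell$ on $\mathbb R^{11}$.

If $U_v(x)>0$, any other nonzero component belongs to a neighbour of $v$, and so $\ell(z_m(x))=U_v(x)-\rho U_w(x)$. If $U_v(x)=0$, both expressions are nonpositive. This proves (A.1). Every colour has a neighbour, so the choice $\rho=0$ produces each $U_v$ with one neuron.

When $J=1$, we may instead take $\mu(v)$ to be the unit vector $\mathbf e_v\in\mathbb R^3$. Then (A.1) is immediate, and $I_m$ is the sum of the coordinates of $z_m$. The remaining steps apply to either encoding.

**Step 3: one refinement.** Let $[t,t+h]$ be a cell of type $(v,w)$ in a block with branching number $s$. On its image, use the coordinate
$$\alpha=\frac{x-\xi(t)}{\xi(t+h)-\xi(t)}\in[0,1].$$
There $U_v=e^t(1-\alpha)$ and $U_w=e^{t+h}\alpha$. The new nodes lie at
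$$\alpha_i=\frac{e^{ih/(sn)}-1}{e^{h/n}-1},\qquad1\le i<s,$$
and these numbers do not depend on $t$. Put $\rho_i=e^{-h}(1-\alpha_i)/\alpha_i$ and
$$G_{v,w,i}=\min\{U_v,\rho_iU_w\}=U_v-\sigma(U_v-\rho_iU_w).\tag{A.2}$$
By Step 1, this function vanishes outside the images of the cells of type $(v,w)$. On the image of each such cell it equals $e^tg_i(\alpha)$, where
$$g_i(\alpha)=\min\Big\{1-\alpha,\ \frac{1-\alpha_i}{\alpha_i}\,\alpha\Big\}.$$
The function $g_i$ vanishes at 0 and 1, and its only kink is at $\alpha_i$. Hence $g_1,\dots,g_{s-1}$ form a basis of the continuous piecewise linear functions on $[0,1]$ that have knots $\alpha_1,\dots,\alpha_{s-1}$ and vanish at both ends.

The difference $z_{m+1}-z_m$ vanishes at $\xi(\mathcal T_m)$ and on the outer half-lines. On the image of our cell it is piecewise linear with knots $\alpha_i$, and its value at $\alpha_i$ is
$$e^t\Big[e^{ih/s}\mu\big(c(t+ih/s)\big)-(1-\alpha_i)\mu(v)-\alpha_ie^h\mu(w)\Big].\tag{A.3}$$
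By Step 1, the bracket depends only on the type and on $i$. Expanding in the basis $(g_i)$ therefore gives constant vectors $a_{v,w,i}$ such that
$$z_{m+1}=\sum_vU_v\,\mu(v)+\sum_{\text{types }(v,w)}\ \sum_iG_{v,w,i}\,a_{v,w,i}\quad\text{on }\mathbb R.\tag{A.4}$$
By (A.1), (A.2) and (A.4), there are matrices $V_m,W_m$ with
$$z_{m+1}=V_m\,\sigma(W_mz_m).$$
The number of rows of $W_m$ is at most $2J+1+3\sum_j(s_j-1)\le3S$.

**Step 4: assembly.** The function $z_1$ is continuous, piecewise linear with knots in $\xi(\mathcal T_1)$, and constant on the left half-line. It is therefore an affine function of the $S+1$ neurons $\sigma(x-\xi(t))$, $t\in\mathcal T_1$. Apply Step 3 for $m=1,\dots,k-1$, read $I_k$ linearly from $z_k$, and merge consecutive affine maps. Items 1 and 2 follow.

Since $z_m=\sigma(z_m)$, we may also keep $z_1,\dots,z_{k-1}$ as hidden layers of width 11. This gives Item 3. ∎

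For $J=1$ and $s=2$ we have $\alpha_1=1/(1+e^{h/(2n)})$ and $g_1(\alpha_1)=1-\alpha_1$. With the unit vector encoding, (A.3) gives
$$a_{v,w,1}=\eta\,\mathbf e_u-\mathbf e_v-\rho^{-1}\mathbf e_w.\tag{A.5}$$
Here $u$ is the third colour, and $\rho=\rho_1$ and $\eta$ are as in Remark 2.6. This verifies that remark.

### A.2 The Power Networks and Their Accuracies

**Lemma A.1.** *Let $t\in\mathbb R$ and $0<h\le1$. On $[\xi(t),\xi(t+h)]$:*

1. *The chord of $x^n$ exceeds $x^n$ by an amount between 0 and $h^2x^n$.*
2. *Every affine function differs from $x^n$ by at least $e^th^2/32$ at some point.*

*Proof.* Write $a=\xi(t)$ and $b=\xi(t+h)$. Then $ah/n\le b-a\le bh/n$. On $[a,b]$, the second derivative of $x^n$ lies between $n^2a^{n-2}/2$ and $n^2b^{n-2}$.

By convexity, the chord lies above the graph. Its error is at most
$$\frac{(b-a)^2}{8}\,n^2b^{n-2}\le \frac{h^2e^{t+h}}8\le h^2x^n.$$
This gives Item 1.

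Now let $g\in C^2[a,b]$ and let $\phi$ be affine. The second difference $g(a)-2g(\frac{a+b}2)+g(b)$ equals $g''(\zeta)(b-a)^2/4$ for some $\zeta\in[a,b]$. It is unchanged when $\phi$ is subtracted from $g$. Hence
$$\max_{[a,b]}|g-\phi|\ge\frac{(b-a)^2}{16}\min_{[a,b]}|g''|.\tag{A.6}$$
Taking $g(x)=x^n$ gives Item 2. ∎

**Lemma A.2.** *Let $\nu$ be the level-$k$ power network of a mesh with $\tau_0=-L$ and $\tau_J=T$. Then $|x^n-\nu(x)|$ is at most:*

1. *$\varepsilon$, if $|x|\le\xi(-L)$;*
2. *$\max\{\varepsilon,h^2|x|^n\}$, if $|x|$ lies in the image of a cell of $\mathcal T_k$ of length $h\le1$;*
3. *$|x|^n$, if $|x|\ge\xi(T)$.*

*Proof.* The function $\Phi=I_k-\varepsilon$ is nonnegative and vanishes on $(-\infty,\xi(-L)]$. By parity it suffices to consider $x\ge0$, where $\nu(x)=\Phi(x)$.

In the first region, $\Phi(x)=0$ and $x^n\le\varepsilon$. In the second, Lemma A.1 gives $-\varepsilon\le\Phi(x)-x^n\le h^2x^n$. In the third, $0\le\Phi(x)\le e^T\le x^n$. ∎

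*Proof of Lemma 2.8.* Both meshes end at $T=(\kappa-1)L$. For $|x|\ge\xi(T)$ we have $|x|^{q-n}\ge e^L$, and so $|x|^n\le\varepsilon|x|^q$. By Lemma A.2, only the images of the cells remain to be checked.

For $\mathsf{Pow}_n^{q,\varepsilon}$, each cell has length $\kappa L2^{-k_0}\le\sqrt\varepsilon$. The error on its image is therefore at most $\varepsilon\max\{1,|x|^n\}$.

For $\mathsf{Pow}_{n,k}^{q,\varepsilon}$, the two blocks with index $j$ have length at most $\kappa k$. Their cells have length
$$h\le\kappa k\beta_j^{-k}=k2^{-k}\sqrt\varepsilon\,e^{jk/2}\le\sqrt\varepsilon\,e^{jk/2}\le1.$$
On the image of the left block, $|x|^n\le e^{-jk}$. On the image of the right block, $|x|^{q-n}\ge e^{jk}$. In both cases $h^2|x|^n\le\varepsilon\max\{1,|x|^q\}$. Item 1 follows.

With $S=2$, Lemma 2.5 shows that $\mathsf{Pow}_n^{q,\varepsilon}$ has layer widths at most $(1,6,12,\dots,12,1)$. Its parameter count is at most
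$$12+84+156(k_0-2)+13\le156k_0.$$
For even $n$, its function is $\Phi(\sigma(x)+\sigma(-x))$. This is computed with widths at most $(1,2,3,6,\dots,6,1)$, and hence with at most $4+9+24+42(k_0-2)+7=42k_0-40$ parameters. Item 2 follows.

For the second mesh,
$$S\le2\sum_{j\ge0}2\beta_j=\frac{8N^{1/k}}{1-e^{-1/2}}<20.4\,N^{1/k}.$$
The two copies of $\mathsf{Geo}_k$ thus have total width at most $w=124N^{1/k}$. In the version of depth $2k$, the intervening layers have width 22. The parameter count is then at most $k(23w+22(w+1))\le67kw$. This gives Item 3. ∎

### A.3 Counting Affine Pieces

*Proof of Lemma 2.10.* On an interval where all outputs of layer $i-1$ are affine, each neuron of layer $i$ creates at most one breakpoint. Item 1 follows by induction.

For $1\le i\le k$, put $Q_i=(l_{2i-1}+1)(l_{2i}+1)$. Since $2k\ge D-1$, Item 1 gives $M(\nu)\le\prod_iQ_i$. Also,
$$Q_i\le l_{2i}(l_{2i-1}+1)+l_{2i-1}(l_{2i-2}+1),$$
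so $\sum_iQ_i\le\mathsf P(\nu)$. The inequality of arithmetic and geometric means, followed by $y\ge\ln y$, gives Item 2.

For Item 3, consider the interval $[-1,\kappa-1]$, which has length $\kappa$. Every $u$ in it satisfies
$$\max\{1,\xi(u)^q\}\le e^{u+1}.$$
Suppose that $\nu$ is affine on the image of a subinterval $[t,t+h]$ with $h\le1$. Lemma A.1 gives $e^th^2/32\le\varepsilon e^{t+2}$, so $h<16\sqrt\varepsilon$. Since $16\sqrt\varepsilon\le1$, no subinterval of length $16\sqrt\varepsilon$ is mapped into a single affine piece. Hence $M(\nu)\ge\kappa/(16\sqrt\varepsilon)=N/16$. ∎

### A.4 Optimality of the Power Networks

*Proof of Theorem 2.11.* Let $\nu$ be $(q,\varepsilon)$-accurate for $x^n$. Then $M(\nu)\ge N/16>1$, so its depth is at least 2. Let $k$ be half its depth, rounded down. Lemma 2.10 gives
$$\mathsf P(\nu)\ge\tfrac1{16}kN^{1/k}\ge\tfrac1{16}\ln N.\tag{A.7}$$
Together with Lemma 2.8 and $k_0\asymp\ln N\asymp L+\ln\kappa$, this gives Items 1 and 3.

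An accurate network with $k$ hidden layers of width at most $w$ satisfies $(2w)^k\ge(w+1)^k\ge N/16$. Thus $w\ge N^{1/k}/32$. With Lemma 2.8, this gives Item 2.

**Item 4, lower bound.** Suppose that all entries of $\nu$ lie in $[-B,B]$. In the maximum norm, $A_i$ has Lipschitz constant at most $Bl_{i-1}\le B^{l_{i-1}+1}$. So $\nu$ has Lipschitz constant at most $B^{\mathsf P(\nu)}$.

Put $t=(\kappa-1)(L-\ln8)$, and note that $t\ge(\kappa-1)L/2$. At both $\xi(t)$ and $\xi(t-1)$, the error is at most $\varepsilon\xi(t)^q=e^t/8$. Hence
$$\nu(\xi(t))-\nu(\xi(t-1))\ge e^t\Big(1-\frac1e-\frac14\Big)\ge\frac{e^t}3.$$
On the other hand, $\xi(t)-\xi(t-1)\le e^{t/n}/n\le e^{t/2}/n$. It follows that $3B^{\mathsf P(\nu)}\ge ne^{t/2}$, and therefore
$$\kappa L+\ln n\le L+4\,\mathsf P(\nu)\ln B+4\ln3.$$
By (A.7), $L\le2\ln N\le32\,\mathsf P(\nu)$. Dividing by $\ln B\ge\ln2$ shows that $(\kappa L+\ln n)/\ln B=O(\mathsf P(\nu))$. Combined with (A.7), this is the lower bound.

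**Item 4, upper bound.** Put $H=\kappa L$. Take the network for $\Phi$ used in $\mathsf{Pow}^{q,\varepsilon}_n$, with the unit vector encoding. We bound the entries of each of its $k_0+1$ affine maps $A_i$ by a number $K_i\ge1$.

- The first map is $x\mapsto(x-\xi(t))_{t\in\mathcal T_1}$. We may take $K_1=e^H$.
- The coordinates of $z_1$ take values in $[0,e^{H-L}]$. Its knots are at least $\xi(-L)H/(2n)\ge e^{-L}/n$ apart. Its changes of slope are therefore at most $2ne^H$ in absolute value, and its constant term is $\varepsilon\mathbf e_0$. Since $\rho\le1$, every row of every $W_m$ has absolute sum at most 2. We may take $K_2=4ne^H$.
- For $1\le m<k_0$, the cell length is $h_m=H2^{-m}$. Each colour is the left colour of at most one type. By (A.2), (A.4) and (A.5), the entries of $V_m$ are at most $2e^{h_m}$ in absolute value. This matrix is followed by $W_{m+1}$, or by summing three coordinates and subtracting $\varepsilon$. We may take $K_{m+2}=6e^{h_m}$.

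Since $\sum_mh_m\le H$, the product $\Lambda=\prod_iK_i$ satisfies
$$\Lambda\le n\,6^{k_0}e^{3H}.$$
Divide the matrix of $A_i$ by $K_i$ and its bias by $K_1\cdots K_i$. By positive homogeneity of $\sigma$, the new network computes $\Phi/\Lambda$. All its entries lie in $[-1,1]$.

Append $r=\lceil\ln\Lambda/\ln B\rceil$ layers of width one, each with weight $\Lambda^{1/r}\le B$ and bias zero. Since $\Phi\ge0$, the result computes $\Phi$. Two copies compute $\Phi(x)+(-1)^n\Phi(-x)$, with all entries in $[-B,B]$. Their parameter count is at most
$$156(k_0+1+r)=O\Big(\ln N+\frac{\kappa L+\ln n}{\ln B}\Big).$$
This gives Item 4. ∎

### A.5 The Threshold for Logarithmic Size

*Proof of Theorem 2.12.* Assume Item 2, and put $T=n(c\varepsilon)^{-1/\gamma}$. Take the power network of the single block $[-L,T]$, with branching number 2 and level
$$k=\big\lceil\log_2\big((L+T)/\sqrt\varepsilon\big)\big\rceil.$$
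It has at most $156k=O(L)$ parameters, with a constant depending on $n$, $c$ and $\gamma$. By Lemma A.2, its error is at most $\varepsilon\max\{1,|x|^n\}$ for $|x|\le\xi(T)$. For larger $|x|$, the error is at most $|x|^n$, while $\psi(|x|)\ge c(T/n)^\gamma=1/\varepsilon$. Item 1 follows.

Now assume Item 1. Given $R>1$, take the network $\nu$ for $\varepsilon=2^{-8}/\psi(R)$. Its error on $[1,R]$ is at most $2^{-8}x^n$. Since $e^t/32>2^{-8}e^{t+1}$, Lemma A.1 shows that $\nu$ is not affine on the image of any interval $[t,t+1]\subseteq[0,n\ln R]$. Using Lemma 2.10, we obtain
$$n\ln R\le M(\nu)\le e^{\mathsf P(\nu)}\le\big(2^8\psi(R)\big)^C.$$
Item 2 follows with $\gamma=1/C$. ∎

### A.6 Neural Network Products and Polynomials

*Proof of Theorem 2.13.*

**Item 1.** If $\nu$ is accurate for $xy$, then $x\mapsto\nu(x,x)$ is accurate for $x^2$. This restriction keeps the hidden widths, does not increase $\mathsf P$, and at most doubles the bound on the entries. Since $\ln(2B)\le2\ln B$, all the lower bounds transfer.

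For the upper bounds, use
$$xy=\Big(\frac{x+y}2\Big)^2-\Big(\frac{x-y}2\Big)^2$$
with two copies of a $(q,\varepsilon/2)$-accurate squaring network. Both arguments have absolute value at most $\max\{|x|,|y|\}$. The depth and the bound on the entries are preserved. The widths and the parameter count grow by at most constant factors.

**Item 2, upper bound.** Apply the polarization identity
$$y_1\cdots y_j=\frac1{2^jj!}\sum_{\delta\in\{\pm1\}^j}\delta_1\cdots\delta_j\,(\delta_1y_1+\dots+\delta_jy_j)^j$$
to each monomial of degree at least 2. This writes $p$ as an affine function plus a finite sum $\sum_ia_i\langle v_i,x\rangle^{n_i}$, with $2\le n_i\le n$ and $\|v_i\|_1\le1$.

Approximate each power by the network of depth $2k$ in Lemma 2.8, with exponent $q$ and tolerance $\varepsilon/(1+\sum_i|a_i|)$. Note that $q/(q-n_i)\le\kappa$. Run these networks side by side, and carry the affine part in two neurons per layer. The hidden widths alternate between $O_p(N^{1/k})$ and $O_p(1)$. The parameter count is therefore $O_p(kN^{1/k})$.

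**Item 2, lower bound.** Choose $v$ with $\|v\|_\infty=1$ such that $g(y)=p(yv)$ has degree $n$. If $\nu$ is accurate for $p$, then $\phi(y)=\nu(yv)$ is accurate for $g$. It has the same depth and no more parameters. We show that $M(\phi)\ge c_pN$.

*Case 1: $q\ge n+1$.* Here $\kappa\le n+1$. Fix a subinterval of $[0,1]$ on which $|g''|\ge\gamma>0$. By (A.6), each affine piece of $\phi$ meets it in a set of length at most $4\sqrt{\varepsilon/\gamma}$. So $M(\phi)$ is at least a constant multiple of $\varepsilon^{-1/2}\ge N/(n+1)$.

*Case 2: $n<q<n+1$.* Fix $r\ge1$ and $\gamma>0$ such that $|g''(y)|\ge\gamma y^{n-2}$ for $y\ge r$. On $[r,re^{1/(q-n)}]$, the error is at most $\varepsilon y^q\le\varepsilon e\,r\,y^n$. Suppose that $\phi$ is affine on a subinterval $[a,ae^h]$ with $h\le1$. Then (A.6) gives
$$\frac{\gamma a^nh^2}{16}\le\varepsilon\,r\,e^{n+1}a^n.$$
Hence $h\le K_p\sqrt\varepsilon$, where $K_p$ depends only on $p$. For small $\varepsilon$ this bound is below 1, so longer affine subintervals are excluded as well. Therefore
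$$M(\phi)\ge\frac1{(q-n)K_p\sqrt\varepsilon}\ge\frac N{(n+1)K_p}.$$

We may assume that $c_p\le1$, and choose $\varepsilon_p$ so that $c_pN>1$. Lemma 2.10 then gives $\mathsf P(\nu)\ge c_pkN^{1/k}$, where $k$ is half the depth of $\nu$, rounded down. Finally, $\min_{k\ge1}kN^{1/k}\asymp\ln N$: every term is at least $\ln N$, and the term with $k=\lceil\ln N\rceil$ is at most $e\lceil\ln N\rceil$.

**Item 3.** Run $\mathsf{Pow}_2^{q,\varepsilon},\dots,\mathsf{Pow}_n^{q,\varepsilon}$ consecutively. Four additional neurons per layer carry the positive and negative parts of $x$ and of a running sum. This sum starts at $c_0+c_1x$ and receives $c_j\mathsf{Pow}_j^{q,\varepsilon}(x)$ after the network with index $j$. Since $\sum_j|c_j|\le1$, the result is $(q,\varepsilon)$-accurate for $p$.

Its width is at most 16, and its number of hidden layers is
$$\sum_{j=2}^n\Big\lceil\log_2\Big(\frac q{q-j}\cdot\frac L{\sqrt\varepsilon}\Big)\Big\rceil.$$
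For $j<n$ we have $q/(q-j)\le n/(n-j)$, and $\prod_{j=1}^{n-1}\frac n{n-j}=n^n/n!\le e^n$. The number of layers, and hence the parameter count, is $O(nL+\ln\kappa)$. ∎
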